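\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\plim}{plim}

\begin{document}

\begin{center}
{\Large\bf Which principal component clusters the data?\\ High-dimensional mixtures with unequal covariance matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we ask which sample principal component (PC), if any, recovers the classes of a high-dimensional mixture whose covariance matrices differ.
For two normal classes, we give a criterion in terms of two scalar equations and a formula for the index of the component.
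The criterion is sufficient for all positive definite covariance matrices and all sample sizes up to the dimension.
When the two covariance matrices are comparable, it is also necessary and gives the exact order of the error, whatever their spectra are.
The index need not be small.
It can equal the size of the more dispersed class, and this component can recover the classes even when the means coincide.
Moving the means apart can then destroy the clustering before the first component takes over.
We also find the sharp threshold for clustering by signs.
Finally, for $k$ classes with separated traces, we show that the possible positions of the clustering components are counted by the $k$th Catalan number.
\end{abstract}

\section{Introduction}
Plots of PC scores are a standard way to look for groups in high-dimension, low-sample-size (HDLSS) data.
\citet{Hall:2005} described the rigid geometry of such data, and \citet{Jung:2009} studied its effect on principal component analysis (PCA).
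\citet{Yata:2015} proved that, for a mixture of $k$ suitably separated classes, the first $k-1$ sample PC scores collapse each class to an explicit point.
They called this geometric consistency.
\citet{Yata:2020} and \citet{Nakayama:2021} developed the theory further, the latter for kernel PCA.
For growing sample sizes, \citet{Loffler:2021}, \citet{Abbe:2022} and \citet{Ndaoud:2022} gave optimal error rates for methods built on leading eigenvectors.
See \citet{Kawamoto:2023} and \citet{Huang:2025} for unequal covariance matrices.

It is also known that the leading components can be the wrong ones.
\citet{Chang:1983} showed this for the population PCs of a normal mixture.
When the dimension and the sample size are proportional, \citet{Bai:2012} studied spiked eigenvalues lying in gaps of the spectrum.
In that regime, \citet{Nadakuditi:2013} showed that an added low-rank signal can be visible in a middle component if the noise spectrum is disconnected, as for a scale mixture.
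\citet{BGC:2016} found the deterministic equivalent of the Gram matrix of a normal mixture with bounded covariance matrices, again in the proportional regime.
For labelled HDLSS data, \citet{Kim:2022} observed that unequal noise levels split the within-class eigenvectors into one block for each class.
We know of no result that decides, for unequal covariance matrices, whether some sample PC is geometrically consistent and which one it is.
That is the question of this paper.

Suppose that $X=(x_1,...,x_n)$ consists of independent $d$-variate samples, of which $n_a\ (\ge2)$ come from a population $\Pi_a$ with mean $\mu_a$ and covariance matrix $\Sigma_a$, $a=1,...,k$.
The labels are not observed, and all probabilities are conditional on them.
Let $\eta_a=n_a/n$ and $P_n=I_n-1_n1_n^T/n$.
The dual sample covariance matrix is $S_D=P_nX^TXP_n/(n-1)$.
Let $\hat u_1,...,\hat u_{n-1}$ be its orthonormal eigenvectors in $1_n^\perp$, in decreasing order of the eigenvalues.
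The $i$th normalized sample PC score of $x_j$ is $\hat z_{ij}=n^{1/2}\hat u_{ij}$.

When $k=2$, let $\mu_{1,2}=\mu_1-\mu_2$, $\Delta=\|\mu_{1,2}\|^2$ and $\delta=\tr(\Sigma_1)-\tr(\Sigma_2)$.
For normal classes and fixed $n$, Corollary 1 of \citet{Yata:2015} reads as follows.
If $\max_a\tr(\Sigma_a^2)/\Delta^2\to0$ and $\delta/\Delta\to0$, then
\begin{equation}
\plim_{d\to\infty}\hat z_{ij}=
\begin{cases}
\sqrt{\eta_2/\eta_1}&\text{when }x_j\in\Pi_1,\\
-\sqrt{\eta_1/\eta_2}&\text{when }x_j\in\Pi_2
\end{cases}
\label{YA}
\end{equation}
holds with $i=1$.
They also met a data set that is separated by the second score, and explained it by showing that a \emph{true} PC score of some index $i_\star$ can have such a limit (their Proposition 1).
We shall see that the sample index obeys a different rule, in which the class sizes appear.

In Section 2, we give a necessary and sufficient condition for some sample score to satisfy (\ref{YA}) in mean square, together with its index and a threshold for its signs.
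In Section 3, we solve the condition in two cases.
In Section 4, we locate the clustering scores of a $k$-class mixture without assuming normality.
All proofs are in the Appendix.

\section{The clustering PC score for two classes}
\subsection{Preliminary}
In Sections 2 and 3, we assume that $k=2$, that $\Pi_a$ is $N_d(\mu_a,\Sigma_a)$ with $\Sigma_a$ positive definite, and that $n\le d$.
Limits are taken as $d\to\infty$, and the $n_a$s may be fixed or depend on $d$.
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Neg(\cdot)$ for the number of negative eigenvalues.

Let $r=(r_1,...,r_n)^T$, where $r_j=\eta_2$ for $x_j\in\Pi_1$ and $r_j=-\eta_1$ for $x_j\in\Pi_2$.
We choose signs so that $\hat u_i^Tr\ge0$, and put
$$W_i=\tan^2\mathrm{Angle}(\hat u_i,r).$$
This is the ratio of the within-class to the between-class sum of squares of the $i$th score.
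We note that
$$\frac1n\sum_{j=1}^n\Big(\hat z_{ij}-\frac{r_j}{\sqrt{\eta_1\eta_2}}\Big)^2=2-\frac{2}{\sqrt{1+W_i}}\le W_i.$$
We call the $i$th score \emph{geometrically consistent} if $W_i=o_P(1)$.
For fixed $n$, this is exactly (\ref{YA}).

Let $m_a=n_a-1$, $m=m_1+m_2$ and
$$\nu=(n\eta_1\eta_2)^{1/2}\mu_{1,2},\qquad \Sigma_0=\eta_2\Sigma_1+\eta_1\Sigma_2,\qquad \Gamma=\Sigma_1+\Sigma_2.$$
Let the columns of the $n\times m_a$ matrix $O_a$ be an orthonormal basis of the vectors that are supported on class $a$ and sum to zero.
Put $y_0=Xr/\|r\|$ and $Y=(y_1,...,y_m)=X(O_1,O_2)$.
Then $y_0,...,y_m$ are independent, $y_0$ is $N_d(\nu,\Sigma_0)$, and $y_l$ is $N_d(0,\Sigma_{(l)})$ for $l\ge1$.
Here the subscript $(l)$ means $1$ for $l\le m_1$ and $2$ for $l>m_1$.
In the basis $(r/\|r\|,O_1,O_2)$ of $1_n^\perp$, the matrix $(n-1)S_D$ becomes
$$M=(y_0,Y)^T(y_0,Y),$$
whose eigenvalues are almost surely positive and distinct.
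If its $i$th eigenvector is proportional to $(1,v^T)^T$, then $W_i=\|v\|^2$.

The matrix $E(M)$ suggests what to expect.
It is diagonal, with one entry $\|\nu\|^2+\tr(\Sigma_0)$ and $m_a$ entries $\tr(\Sigma_a)$ for $a=1,2$.
Since $\tr(\Sigma_0)$ lies between the two traces, the entry belonging to $r$ is the $n_1$th largest when $\delta>0$ and $\nu$ is small.
In general, $M$ is far from $E(M)$, and the distances from this entry to the other two have to be corrected.

\subsection{A necessary and sufficient condition for geometric consistency}
For $g=(g_1,g_2)$ with non-zero entries, let
$$R=R(g)=\Big(I_d-\frac{m_1}{g_1}\Sigma_1-\frac{m_2}{g_2}\Sigma_2\Big)^{-1}$$
whenever the inverse exists.
The corrected distances are the solutions of
\begin{equation}
g_a=\nu^TR\nu+\tr\{(\Sigma_0-\Sigma_a)R\},\qquad a=1,2.
\label{fix}
\end{equation}
The $g_a$s may be negative, and $R$ may be indefinite.
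We define
$$\Psi(g)=\Big(\frac{m_1}{|g_1|^2}+\frac{m_2}{|g_2|^2}\Big)\big(\|\Gamma^{1/2}R\Gamma^{1/2}\|_F^2+\|\Gamma^{1/2}R\nu\|^2\big).$$
Let $\Psi_\star$ be the infimum of $\Psi(g)$ over the real solutions of (\ref{fix}), with $\Psi_\star=\infty$ if there is none.
The first result needs no further assumption.

\begin{theorem}
\label{thm1}
Let $g$ be a real solution of (\ref{fix}) such that $\Psi(g)\to0$, and let
\begin{equation}
i_\star=1+\Neg(R)+\sum_{a:\,g_a<0}(n_a-1).
\label{index}
\end{equation}
Then $i_\star\le n-1$ for large $d$, and $W_{i_\star}=O_P\{\Psi(g)\}$.
\end{theorem}

The term $\Neg(R)$ counts strong noise directions that come before the class contrast.
This is the mechanism behind Proposition 1 of \citet{Yata:2015}.
The last term of (\ref{index}) has no counterpart for true PC scores.

For the converse, we use the following conditions as needed.
\begin{condition}
\label{con1}
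$c_0\Sigma_2\le\Sigma_1\le c_0^{-1}\Sigma_2$ for some constant $c_0>0$.
\end{condition}
\begin{condition}
\label{con2}
$\liminf_{d\to\infty}\min(\eta_1,\eta_2)>0$.
\end{condition}
\begin{remark}
Condition \ref{con1} bounds the ratio of the two variances in each direction.
It does not require $\Sigma_1$ and $\Sigma_2$ to commute, and it allows any number of spikes of any size.
\end{remark}

\begin{theorem}
\label{thm2}
Assume either Condition \ref{con1}, or Condition \ref{con2} and $\mu_1=\mu_2$.
Then
$$\frac{\min(\Psi_\star,1)}{\min_{1\le i\le n-1}W_i}=O_P(1).$$
Consequently, $\min_iW_i=o_P(1)$ if and only if $\Psi_\star\to0$.
In that case, $\min_iW_i$ has the exact order $\Psi_\star$ in probability.
\end{theorem}

Thus, if $\Psi_\star$ does not tend to zero, no score is geometrically consistent, even if its index is chosen after seeing the data and the labels.

\subsection{Clustering by signs}
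Under Condition \ref{con2}, Theorem \ref{thm1} implies that the sign of $\hat z_{i_\star j}$ misclassifies a proportion $O_P\{\Psi(g)\}$ of the samples.
Let $\mathcal S$ be the event that it misclassifies none.
For bounded $n$, we have $P(\mathcal S)\to1$.
For growing $n$, the threshold is determined by
$$Q=2\log n\,\max\Big(\frac{Q_1}{\eta_2},\frac{Q_2}{\eta_1}\Big),\qquad\text{where }\ Q_a=\frac{m_a}{g_a^2}\|\Sigma_a^{1/2}Ry_0\|^2.$$

\begin{theorem}
\label{thm3}
Assume Condition \ref{con2} and $n\to\infty$.
Let $g$ be a real solution of (\ref{fix}) with $\Psi(g)\log n=O(1)$.
Then, for every fixed $t>0$,
$$P(Q<1-t)-o(1)\le P(\mathcal S)\le P(Q\le1+t)+o(1).$$
In particular, $P(\mathcal S)\to1$ if $\Psi(g)\log n\to0$.
\end{theorem}

\section{Explicit forms of the condition}
\subsection{Clustering when the traces differ}
We number the classes so that $\delta\ge0$.

\begin{corollary}
\label{cor1}
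Assume Condition \ref{con2} and $n\|\Gamma\|^2=O\{\tr(\Gamma^2)\}$.
Then $\Psi_\star\to0$ if and only if
\begin{equation}
\frac{n\{\tr(\Gamma^2)+n\mu_{1,2}^T\Gamma\mu_{1,2}\}}{(n_2\Delta-\delta)^2}\to0,
\label{gap}
\end{equation}
where a zero denominator means that (\ref{gap}) fails.
In that case, every real solution with $\Psi(g)\to0$ satisfies $g_1\sim\eta_1(n_2\Delta-\delta)$, $g_2\sim\eta_2(n_1\Delta+\delta)$ and $\|R-I_d\|\to0$, and for large $d$
$$i_\star=\begin{cases}1&\text{when }n_2\Delta>\delta,\\ n_1&\text{when }n_2\Delta<\delta.\end{cases}$$
\end{corollary}

\begin{remark}
Both assumptions hold automatically for fixed $n$.
Hence, under Condition \ref{con1}, the HDLSS case is settled completely: only the first or the $n_1$th score can satisfy (\ref{YA}), and one of them does exactly when (\ref{gap}) holds.
In particular, a strong spike cannot move a consistent score to the second place unless $n$ grows.
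When $\delta/\Delta\to0$, (\ref{gap}) reduces to the condition $\max_a\tr(\Sigma_a^2)/\Delta^2\to0$ of \citet{Yata:2015}, which is therefore necessary.
For other sufficient conditions for the first score, see \citet{Yata:2020} and \citet{Nakayama:2021}.
\end{remark}

As a toy example, let $\Sigma_1=2I_d$, $\Sigma_2=I_d$, $n_1=n_2$, $n/d\to0$ and $n_2\Delta=xd$ for a constant $x\ge0$.
The $(n/2)$th score is geometrically consistent for $x<1$, no score is for $x=1$, and the first score is for $x>1$.
So a larger distance between the means can make PCA worse.

For the signs, the failure occupies a whole interval.
Let $n\to\infty$ and $d/(n\log n)\to\alpha\in(0,\infty)$.
Since $\|y_0\|^2/d\to(3+x)/2$ in probability, we have for $x\ne1$
$$\plim_{d\to\infty}Q=\frac{8(3+x)}{\alpha(x-1)^2}.$$
For instance, when $\alpha=112$, $P(\mathcal S)$ tends to $1$ for $x<1/2$ and for $x>11/7$, and to $0$ for $x\in(1/2,11/7)\setminus\{1\}$.

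\subsection{Clustering when the means coincide}
When $\mu_1=\mu_2$, the sign of every true PC score is independent of the class.
A sample score can still recover the classes, even in the presence of strong spikes.
Let $\lambda_{21}\ge\cdots\ge\lambda_{2d}$ be the eigenvalues of $\Sigma_2$, and let $\kappa\ge0$ solve $\sum_{s=1}^d\lambda_{2s}/(\lambda_{2s}+\kappa)=n$.

\begin{corollary}
\label{cor2}
Assume Condition \ref{con2}, $n\to\infty$, $\mu_1=\mu_2$ and $\Sigma_1=\sigma\Sigma_2$ for a constant $\sigma>1$.
Then $\min_iW_i=o_P(1)$ if and only if
\begin{equation}
\frac1n\sum_{s=1}^d\Big(\frac{\lambda_{2s}}{\lambda_{2s}+\kappa}\Big)^2\to0.
\label{benign}
\end{equation}
In that case, the geometrically consistent score is the $n_1$th.
\end{corollary}

The index is exactly $n_1$, however many spikes $\Sigma_2$ has.
Condition (\ref{benign}) is known from regression.
It says that the effective variance of minimum-norm interpolation in \citet{Cheng:2024} vanishes, which is the variance requirement for benign overfitting \citep{Bartlett:2020}.

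For example, let $\lambda_{2s}=s^{-\alpha}$ and $d/n\to\infty$.
When $\alpha=1$, we have $n\kappa\to\infty$ and the sum in (\ref{benign}) is at most $1/\kappa$, so the $n_1$th score is consistent.
When $\alpha>1$, we have $n=O(\kappa^{-1/\alpha})$ and the terms with $s\le\kappa^{-1/\alpha}$ are at least $1/4$, so no score is consistent.

\section{The clustering PC scores for $k$ classes}
In this section, $k\ (\ge2)$ and the $n_a$s are fixed, and normality is not assumed.

\begin{condition}
\label{con3}
There is a sequence $\phi=\phi_d>0$ such that, for all $a$ and $a'$,
\begin{enumerate}
\item[(a)] $\tr(\Sigma_a^2)=o(\phi^2)$ and $\var(\|x-\mu_a\|^2\,|\,x\in\Pi_a)=o(\phi^2)$;
\item[(b)] $\{\tr(\Sigma_a)-\tr(\Sigma_k)\}/\phi\to t_a$, where $\infty>t_1>\cdots>t_k=0$;
\item[(c)] $\|\mu_a-\mu_{a'}\|^2/\phi$ has a finite limit, possibly zero.
\end{enumerate}
\end{condition}

By (c), $P_nE(X)^TE(X)P_n/\phi$ converges to a non-negative definite matrix $A$.
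Let $T$ be the diagonal matrix whose $j$th entry is $t_a$ for $x_j\in\Pi_a$.
Let $\mathcal C$ be the space of vectors in $1_n^\perp$ that are constant on each class.
The matrix $P_nTP_n+A$ maps $\mathcal C$ into itself.
Let $\ell_1\ge\cdots\ge\ell_{k-1}$ be its eigenvalues on $\mathcal C$, and put
$$\pi_i=\#\{a\,|\,t_a>\ell_i\},\qquad \mathcal I=\Big\{i+\sum_{a=1}^{\pi_i}(n_a-1)\ \Big|\ i=1,...,k-1\Big\}.$$

\begin{theorem}
\label{thm4}
Assume Condition \ref{con3}, and that $\ell_i\ne t_a$ for all $i$ and $a$.
\begin{enumerate}
\item[(i)] It holds that
$$\plim_{d\to\infty}\sum_{i\in\mathcal I}\hat z_{ij}\hat z_{ij'}=
\begin{cases}1/\eta_a-1&\text{when }x_j,x_{j'}\in\Pi_a,\\ -1&\text{when $x_j$ and $x_{j'}$ are in different classes.}\end{cases}$$
The class means of all the other scores tend to zero in probability.
\item[(ii)] We have $\pi_1\le\cdots\le\pi_{k-1}$ and $0\le\pi_i\le i$.
For given $n_a$s and $t_a$s, every such sequence arises from some choice of the means.
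Hence there are exactly $\binom{2k}{k}/(k+1)$ possible sets $\mathcal I$.
\item[(iii)] If $A=O$, the assumption $\ell_i\ne t_a$ always holds and $\mathcal I=\{n_1+\cdots+n_i\,|\,i=1,...,k-1\}$.
With probability tending to one, the sign of the $(n_1+\cdots+n_i)$th score separates $\Pi_1,...,\Pi_i$ from $\Pi_{i+1},...,\Pi_k$.
\end{enumerate}
\end{theorem}

By (i), the scores in $\mathcal I$ collapse each class to a point, and two samples from different classes have opposite signs in at least one of them.
For example, when $k=3$, the five possible sets are
$$\{1,2\},\quad\{1,n_1+1\},\quad\{1,n_1+n_2\},\quad\{n_1,n_1+1\},\quad\{n_1,n_1+n_2\}.$$
Theorem 3 of \citet{Yata:2015}, in which the trace differences are negligible, concerns the first of them.

\section{Concluding remarks}
We determined when a sample PC score recovers two normal classes with unequal covariance matrices, and where that score lies.
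The results show that a plot of the first few scores can miss a partition that a middle score displays almost exactly.
Since the index depends on unknown quantities, they suggest inspecting all $n-1$ scores for one that is nearly two-valued, which is cheap for HDLSS data.

Some limits should be noted.
Theorems \ref{thm1} to \ref{thm3} use normality.
When the means differ, we proved necessity only under Condition \ref{con1}.
We have not studied a data-driven choice of the index or analyzed real data.
Finally, we do not claim that PCA is the best method when the traces differ, since distances to the sample mean then carry information on the classes too.

\appendix
\section{Appendix}
Except in the proof of Theorem \ref{thm4}, we use the setting of Section 2.
Let $C_a=\Gamma^{-1/2}\Sigma_a\Gamma^{-1/2}$ for $a=0,1,2$, so that $O\le C_a\le I_d$.
Let $b=\Gamma^{-1/2}\nu$, and let $\Lambda=(I_d,b)$, a $d\times(d+1)$ matrix.
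We allow $g$ to be complex, and $^T$ never includes conjugation.
Put
$$\gamma=\Big(\sum_{a=1}^2\frac{m_a}{|g_a|^2}\Big)^{-1/2},\qquad K_0=\Gamma^{1/2}R\Gamma^{1/2}=\Big(\Gamma^{-1}-\sum_{a=1}^2\frac{m_aC_a}{g_a}\Big)^{-1}.$$
Then $\Psi(g)=\|K_0\Lambda\|_F^2/\gamma^2$, $|g_a|\ge\gamma$ and $\sum_am_a/|g_a|\le m^{1/2}/\gamma$.
Let $v_0$ be the $m$-vector with entries $y_l^TRy_0/g_{(l)}$.
We have $E\|v_0\|^2=\epsilon_1+\epsilon_2\le\Psi(g)$, where
$$\epsilon_a=\frac{m_a}{|g_a|^2}\big(\|\Sigma_a^{1/2}R\Sigma_0^{1/2}\|_F^2+\|\Sigma_a^{1/2}R\nu\|^2\big).$$
We consider pairs $(\zeta,g)$, $\zeta\in\mathbb C$, satisfying
\begin{equation}
g_a=\zeta-\tr(\Sigma_aR),\qquad a=1,2,
\label{dyson}
\end{equation}
and write $f=\zeta-\nu^TR\nu-\tr(\Sigma_0R)$.
Then $g$ solves (\ref{fix}) if and only if (\ref{dyson}) and $f=0$ hold for some $\zeta$.
When $\zeta$ is not an eigenvalue of $Y^TY$, let
$$G(\zeta)=(\zeta I_m-Y^TY)^{-1},\quad v(\zeta)=G(\zeta)Y^Ty_0,\quad \hat f(\zeta)=\zeta-\|y_0\|^2-y_0^TYv(\zeta).$$

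We use two published results.
\begin{enumerate}
\item[(F1)] For any given $d$, $m_a$s and $\Sigma_a$s, there are probability measures $\varrho_1,\varrho_2$ on $[0,\infty)$ such that the functions $g_a(\zeta)=\{\int(\zeta-x)^{-1}\varrho_a(dx)\}^{-1}$ satisfy (\ref{dyson}) whenever $\im\zeta>0$.
This is Proposition 3 of \citet{BGC:2016}, whose $-c_0g_a$ is our $1/g_a$.
\item[(F2)] There is an absolute constant $c$ such that $P\{p\le tE(p)\}\le ct^{1/4}$ for all $t>0$ and every non-negative polynomial $p$ of degree at most four in a normal vector with $E(p)>0$ \citep[Theorem 8]{Carbery:2001}.
\end{enumerate}

\subsection{Lemmas and their proofs}
\begin{lemma}
\label{lem1}
If $(1,v^T)^T$ is an eigenvector of $M$ with eigenvalue $\lambda$, and $G(\zeta)$ exists, then
$$v(\zeta)=\{I_m+(\lambda-\zeta)G(\zeta)\}v\quad\text{and}\quad\hat f(\zeta)=(\zeta-\lambda)\{1+v(\zeta)^Tv\}.$$
\end{lemma}
\begin{proof}
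The eigenvalue equations are $Y^Ty_0=(\lambda I_m-Y^TY)v$ and $\|y_0\|^2=\lambda-y_0^TYv$.
The first gives the formula for $v(\zeta)$.
The second gives $\hat f(\zeta)=\zeta-\lambda+y_0^TY\{v-v(\zeta)\}=(\zeta-\lambda)\{1+y_0^TYG(\zeta)v\}$.
\end{proof}

The next lemma is the main step.
Its proof replaces population terms by samples one at a time, an idea we take from the martingale argument of \citet{Cheng:2024} for ridge regression.
There the resolvents are positive definite.
Here $\zeta$ may lie among the eigenvalues, so we must also control invertibility and inertia along the way.

\begin{lemma}
\label{lem2}
Let $(\zeta,g)$ be a non-random solution of (\ref{dyson}) with $\theta=\Psi(g)^{1/2}\to0$.
Then $G(\zeta)$ exists with probability tending to one, and
$$\|G(\zeta)\|=O_P(1/\gamma),\qquad\hat f(\zeta)=f+O_P(\theta\gamma),\qquad\|v(\zeta)-v_0\|=O_P(\theta^{3/2}).$$
If $\zeta$ and $g$ are real, then, with probability tending to one, $Y^TY$ has exactly $\Neg(R)+\sum_{a:\,g_a<0}m_a$ eigenvalues greater than $\zeta$.
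\end{lemma}
\begin{proof}
By dividing the data by $\gamma^{1/2}$, and $\zeta$ and $g$ by $\gamma$, we may assume $\gamma=1$.
Then
\begin{equation}
\sum_{l=1}^m|g_{(l)}|^{-2}=1\quad\text{and}\quad\|K_0\Lambda\|_F=\theta.
\label{norm}
\end{equation}
We take $\theta$ small, and all implied constants below are absolute.

\emph{Step 1: Interpolation.}
Let $\xi_l=\Gamma^{-1/2}y_l$ for $l\ge1$, which is $N_d(0,C_{(l)})$, and let $\Xi_j=(\xi_1,...,\xi_j)$.
For $j=0,...,m$, define
$$L_j=\begin{pmatrix}\Gamma^{-1}-\sum_{l>j}C_{(l)}/g_{(l)}&\Xi_j\\ \Xi_j^T&\zeta I_j\end{pmatrix},\qquad
L_j^{-1}=\begin{pmatrix}K_j&V_j^T\\V_j&G_j\end{pmatrix}$$
when the inverse exists.
This agrees with the definition of $K_0$.
If $L_m$ is invertible, block inversion gives, with $\beta=\Gamma^{-1/2}y_0$,
\begin{equation}
G(\zeta)=G_m,\qquad v(\zeta)=-V_m\beta,\qquad\hat f(\zeta)=\zeta-\beta^TK_m\beta.
\label{end}
\end{equation}
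We pad $V_j$ and $G_j$ with zeros to sizes $m\times d$ and $m\times m$, and put
$$H_j=\begin{pmatrix}\Lambda^TK_j\Lambda&\Lambda^TV_j^T\\V_j\Lambda&G_j\end{pmatrix},\qquad B_j=\begin{pmatrix}\Lambda^TK_j\\V_j\end{pmatrix}.$$
Let $e_j$ be the $(d+1+j)$th coordinate vector of $\mathbb R^{d+1+m}$.
For a square matrix $Z$ with leading $d\times d$ block $Z_{[d]}$, let
$$\|Z\|_\circ^2=\|Z\|_F^2+\sum_{a=1}^2|\tr(C_aZ_{[d]})|^2.$$
This is a Hilbert norm, and $\|Z\|_\circ\le3^{1/2}\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

Let $L_j'=L_{j-1}+\diag(C_{(j)}/g_{(j)},O)$, which is $L_j$ without its last row and column.
When $L_j'$ is invertible, let $D_j$ be its Schur complement in $L_j$, and let $\mathcal D_j$ be the event $|D_j-g_{(j)}|\le|g_{(j)}|/2$.
On this event $L_j$ is invertible.
Put $\rho=\theta^{7/8}$.
Let $\mathcal A_j$ be the event that, for all $1\le l\le j$, $L_l'$ is invertible, $\mathcal D_l$ occurs, and
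\begin{equation}
\|\Lambda^T(K_l-K_0)\Lambda\|_\circ\le\theta^{3/2},\qquad\|V_l\|_F\le\rho.
\label{good}
\end{equation}
It depends only on $\xi_1,...,\xi_j$, and $\mathcal A_0$ is the sure event.
We show that $P(\mathcal A_m)\to1$.

\emph{Step 2: One replacement.}
We work on $\mathcal A_{j-1}$ and write $E'$ for expectation given $\xi_1,...,\xi_{j-1}$.
In this step, $K,B,C,g,\xi$ stand for $K_{j-1},B_{j-1},C_{(j)},g_{(j)},\xi_j$.
From (\ref{norm}) and (\ref{good}), we have $|g|\ge1$, $\|K\|_F\le2\theta$ and $\|B\|_F\le2\rho$.
Thus $U=(I_d+CK/g)^{-1}$ exists and $\|U-I_d\|\le4\theta/|g|$.
By Woodbury's formula, $L_j'$ is invertible, and passing from $L_{j-1}$ to $L_j'$ changes $H_{j-1}$ to $H_{j-1}-BUCB^T/g$, $B$ to $BU$, and $K$ to $KU$.

In particular, $D_j=\zeta-\xi^TKU\xi$.
Since $g=\zeta-\tr(CK_0)$ and $I_d-U=UCK/g$, we have
$$D_j-g=\tr\{C(K_0-K)\}+\tr(CKUCK)/g+\{\tr(CKU)-\xi^TKU\xi\}.$$
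The first two terms are $O(\theta^{3/2})$, and the third has second moment at most $2\|KU\|_F^2$.
Hence $E'|D_j-g|^2=O(\theta^2)$.
Chebyshev's inequality and (\ref{norm}) give
\begin{equation}
\sum_{j=1}^mP(\mathcal A_{j-1}\setminus\mathcal D_j)=O(\theta^2).
\label{pivot}
\end{equation}

Let $p_j=B\xi$ and $p_j'=BU\xi$.
On $\mathcal D_j$, the formula for the inverse of a bordered matrix gives
\begin{align}
H_j-H_{j-1}&=\frac{(p_j'-e_j)(p_j'-e_j)^T}{D_j}-\frac{BUCB^T}{g}\notag\\
&=\frac{e_je_j^T}{D_j}-\frac{p_je_j^T+e_jp_j^T}{g}+N_j+T_j.
\label{step}
\end{align}
Here $N_j=(p_jp_j^T-BCB^T)/g$ and, with $q=p_j'/D_j-p_j/g$,
$$T_j=qp_j'^T-qe_j^T-e_jq^T+\frac{p_j(p_j'-p_j)^T}{g}-\frac{B(U-I_d)CB^T}{g}.$$
By normality, $E'\|p_j\|^4$ and $E'\|p_j'\|^4$ are $O(\rho^4)$, and $E'\|p_j'-p_j\|^2=O(\rho^2\theta^2/|g|^2)$.
On $\mathcal D_j$, we have
$$\|q\|\le2\|p_j'\|\,|D_j-g|/|g|^2+\|p_j'-p_j\|/|g|.$$
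Also, $\|B(U-I_d)CB^T\|_*\le\|B\|_F^2\|U-I_d\|$.
Using Schwarz's inequality and $\theta\le\rho\le1$, we obtain
\begin{equation}
E'N_j=O,\qquad E'\|N_j\|_\circ^2=O(\rho^4/|g|^2),\qquad E'(\|T_j\|_*1_{\mathcal D_j})=O(\rho^2/|g|^2).
\label{mom}
\end{equation}

\emph{Step 3: Summation.}
Let $Z_j=\sum_{l\le j}1_{\mathcal A_{l-1}}(N_l+1_{\mathcal D_l}T_l)$.
We apply Doob's inequality to the sum of the $N_l$s and Markov's inequality to the sum of the norms of the $T_l$s.
By (\ref{norm}) and (\ref{mom}),
$$\max_{j\le m}\|Z_j\|_\circ=O_P(\rho^2)=O_P(\theta^{7/4}).$$
On $\mathcal A_{j-1}\cap\mathcal D_j$, summing (\ref{step}) gives
\begin{equation}
H_j=H_0+\sum_{l\le j}\Big(\frac{e_le_l^T}{D_l}-\frac{p_le_l^T+e_lp_l^T}{g_{(l)}}\Big)+Z_j.
\label{sum}
\end{equation}
The sum in (\ref{sum}) vanishes on the upper left block.
Therefore $\|\Lambda^T(K_j-K_0)\Lambda\|_\circ\le\|Z_j\|_\circ$, which is $o_P(\theta^{3/2})$ uniformly in $j$.

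On the lower left block, the $l$th row of the sum is $-\xi_l^TK_{l-1}\Lambda/g_{(l)}$ for $l\le j$.
Let $V_j^0$ be the $m\times d$ matrix whose $l$th row is $-\xi_l^TK_0/g_{(l)}$ for $l\le j$ and zero otherwise.
By (\ref{norm}) and (\ref{good}),
$$E\sum_{l=1}^m1_{\mathcal A_{l-1}}\frac{\|\xi_l^T(K_{l-1}-K_0)\Lambda\|^2}{|g_{(l)}|^2}\le\theta^3\quad\text{and}\quad E\|V_m^0\|_F^2\le\theta^2.$$
Thus, uniformly over those $j$ for which $\mathcal A_{j-1}\cap\mathcal D_j$ occurs,
\begin{equation}
\|(V_j-V_j^0)\Lambda\|_F=O_P(\theta^{3/2})\quad\text{and}\quad\|V_j\|_F=O_P(\theta)=o_P(\rho).
\label{V}
\end{equation}
So, with probability tending to one, (\ref{good}) holds at every such $j$.
Together with (\ref{pivot}), this proves $P(\mathcal A_m)\to1$.

\emph{Step 4: Conclusion.}
We work on $\mathcal A_m$.
We have $|D_l|\ge1/2$ and $E\sum_l1_{\mathcal A_{l-1}}\|p_l\|^2/|g_{(l)}|^2\le4\rho^2$.
Hence the lower right block of (\ref{sum}) gives $\|G_m\|\le2+o_P(1)$.

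The vector $\beta$ is $N_d(b,C_0)$ and independent of $Y$.
Given $Y$, the mean of $\beta^TK_m\beta$ is $b^TK_mb+\tr(C_0K_m)=\zeta-f+O(\theta^{3/2})$, and its variance is at most $4\|K_m\Lambda\|_F^2=O(\theta^2)$.
Moreover, $v_0=-V_m^0\beta$, and the conditional mean of $\|(V_m-V_m^0)\beta\|^2$ is at most $\|(V_m-V_m^0)\Lambda\|_F^2$.
The three estimates now follow from (\ref{end}) and (\ref{V}).

Finally, let $\zeta$ and $g$ be real.
Since $\|C_{(j)}K_{j-1}/g_{(j)}\|<1$, every matrix on the segment from $L_{j-1}$ to $L_j'$ is invertible, so $\Neg(L_j')=\Neg(L_{j-1})$.
Bordering $L_j'$ adds a negative eigenvalue exactly when $D_j<0$, that is, when $g_{(j)}<0$.
Thus $\Neg(L_m)=\Neg(R)+\sum_{a:\,g_a<0}m_a$.
As $\Gamma^{-1}$ is positive definite, we also have $\Neg(L_m)=\Neg(\zeta I_m-Y^TY)$.
\end{proof}

When (\ref{fix}) has no real solution with small $\Psi$, the next lemma supplies a complex point at which Lemma \ref{lem2} can still be used.

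\begin{lemma}
\label{lem3}
Under the assumption of Theorem \ref{thm2}, there is a constant $c\in(0,1]$ with the following property.
Whenever $0<t<\min(\Psi_\star,1/4)$, there is a solution $(\zeta,g)$ of (\ref{dyson}) with $\im\zeta>0$ such that
$$|f|\le2\im\zeta,\qquad ct/2\le\Psi(g)\le t,\qquad\epsilon_1+\epsilon_2\ge c\Psi(g).$$
\end{lemma}
\begin{proof}
Fix $d$ and take $g=g(\zeta)$ from (F1).
Then $g_a$ and $f$ are analytic in the upper half-plane.
Let $\omega_a=\im g_a/\im\zeta$ and $J=\im f/\im\zeta-1$.
Schwarz's inequality applied to $\varrho_a$ gives $\omega_a\ge1$.
The resolvent identity gives $\im R=-\sum_am_a|g_a|^{-2}(\im g_a)\bar R\Sigma_aR$.
Taking imaginary parts in the definition of $f$ and in (\ref{dyson}), we obtain
\begin{equation}
J=\omega_1\epsilon_1+\omega_2\epsilon_2>0\quad\text{and}\quad\max_a\omega_a\le1+\Psi\max_a\omega_a.
\label{ward}
\end{equation}
In particular, $\omega_a\le2$ and $J\le2\Psi$ whenever $\Psi\le1/2$.
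The Schwarz--Pick lemma, applied to $f(\zeta)-\zeta$ and to $g_a(\zeta)$, gives
\begin{equation}
|f'-1|\le J\quad\text{and}\quad|g_a'|\le\omega_a.
\label{pick}
\end{equation}

We claim that $\epsilon_1+\epsilon_2\ge c\Psi$ whenever $|f|\le2\im\zeta$, with $c\in(0,1]$ independent of $d$.
Under Condition \ref{con1}, this holds because $\Sigma_0,\Sigma_1,\Sigma_2$ are bounded below by a constant multiple of $\Gamma$.
In the other case, $\nu=0$, so $f=\eta_2g_1+\eta_1g_2$.
Since $|f|\le2\im\zeta\le2\min_a|g_a|$, Condition \ref{con2} gives $|g_1|\asymp|g_2|$ and $m_1\asymp m_2$.
Then $\gamma^2\sum_am_a\Sigma_a/|g_a|^2$ and $\Sigma_0$ are bounded below by a constant multiple of $\Gamma$, which proves the claim.

Let $\mathcal Z=\{\zeta\,|\,\im\zeta>0,\ \re f=0,\ J\le ct\}$.
On $\mathcal Z$, we have $|f|=(1+J)\im\zeta\le2\im\zeta$.
The claim and (\ref{ward}) then give $\Psi\le J/c\le t$ and $J\le2\Psi$.
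It therefore suffices to find a point of $\mathcal Z$ with $J=ct$.
Suppose that there is none.

Since $|g_a|\ge\im\zeta$, we have $R\to I_d$ and $\Psi\to0$ as $\im\zeta\to\infty$, uniformly in $\re\zeta$.
On a sufficiently high horizontal line, $J<ct$ and $f-\zeta$ is bounded, so the line contains a point of $\mathcal Z$.
Starting there, we follow the curve $\zeta(s)$ defined by $f\{\zeta(s)\}=\sqrt{-1}\,s$ as $s>0$ decreases.
By (\ref{pick}), $|f'|\ge1/2$ on $\mathcal Z$, and by supposition $J<ct$ there.
So the curve can be continued locally within $\mathcal Z$, and it satisfies
$$|\zeta'(s)|\le2,\qquad s/2\le\im\zeta(s)\le s.$$
At any positive endpoint it has a limit in $\mathcal Z$ and can be continued again.
Hence it is defined for all small $s>0$.

As $s\downarrow0$, $g$ has a real limit, because $|dg_a/ds|\le4$ and $\im g_a\le2s$.
In particular, $\gamma$ stays bounded, and so does $\|K_0\|_F\le\gamma/2$.
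Also, $\|K_0^{-1}\|\le\|\Gamma^{-1}\|+m^{1/2}/\gamma$, so that
$$\frac12\ge\frac{\|K_0\|_F}{\gamma}\ge\frac{d^{1/2}}{\gamma\|\Gamma^{-1}\|+m^{1/2}}.$$
Since $m\le d$, this gives $|g_a|\ge\gamma\ge d^{1/2}/\|\Gamma^{-1}\|$.
Thus the limit of $g$ has non-zero entries, and $R$ exists at the limit because it stays bounded.
As $f\to0$, the limit is a real solution of (\ref{fix}) with $\Psi\le t<\Psi_\star$.
This is a contradiction.
\end{proof}

\subsection{Proofs of the theorems and corollaries}
\subsubsection{Proof of Theorem \ref{thm1}}
Put $\zeta=\nu^TR\nu+\tr(\Sigma_0R)$, so that (\ref{dyson}) holds and $f=0$.
By Lemma \ref{lem2}, $|\hat f(\zeta)|\,\|G(\zeta)\|=O_P(\theta)$.
The open interval with centre $\zeta$ and radius $1/\|G(\zeta)\|$ contains no eigenvalue of $Y^TY$, and $\hat f'(x)=1+\|v(x)\|^2\ge1$ on it.
Hence, with probability tending to one, it contains a zero $\lambda$ of $\hat f$ with $|\lambda-\zeta|\le|\hat f(\zeta)|$.
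Then $(1,v(\lambda)^T)^T$ is an eigenvector of $M$ with eigenvalue $\lambda$.

The Schur complement of $\lambda I_m-Y^TY$ in $\lambda I_{m+1}-M$ is $\hat f(\lambda)=0$.
Therefore
$$\Neg(\lambda I_{m+1}-M)=\Neg(\lambda I_m-Y^TY)=\Neg(\zeta I_m-Y^TY),$$
which equals $i_\star-1$ with probability tending to one by Lemma \ref{lem2}.
So $\lambda$ is the $i_\star$th largest eigenvalue of $M$.
Since $\|v_0\|=O_P(\theta)$ and $|\lambda-\zeta|\,\|G(\zeta)\|=O_P(\theta)$, Lemmas \ref{lem1} and \ref{lem2} give
\begin{equation}
\|v(\lambda)-v_0\|=O_P(\theta^{3/2}).
\label{expand}
\end{equation}
Thus $W_{i_\star}=\|v(\lambda)\|^2=O_P(\theta^2)$.\qed

\subsubsection{Proof of Theorem \ref{thm2}}
We first show that $t/\min_iW_i=O_P(1)$ for any sequence $t\to0$ with $0<t<\Psi_\star$.
Take $(\zeta,g)$ from Lemma \ref{lem3}, so that $\theta^2$ and $E\|v_0\|^2$ are both of order $t$.
By (F2), $t/\|v_0\|^2=O_P(1)$.
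Lemma \ref{lem2} then gives $t/\|v(\zeta)\|^2=O_P(1)$ and $\|v(\zeta)\|=o_P(1)$.
Since $\|G(\zeta)\|\le1/\im\zeta$, it also gives
$$|\hat f(\zeta)|\,\|G(\zeta)\|\le\frac{|f|}{\im\zeta}+|\hat f(\zeta)-f|\,\|G(\zeta)\|\le2+O_P(\theta).$$
So, with probability tending to one, $\|v(\zeta)\|\le1/2$ and $|\hat f(\zeta)|\,\|G(\zeta)\|\le5/2$.

On this event, consider any $i$ with $W_i\le1$.
Write the $i$th eigenvector of $M$ as $(1,v^T)^T$, with eigenvalue $\lambda$.
The second identity of Lemma \ref{lem1} gives $|\zeta-\lambda|\le2|\hat f(\zeta)|$.
The first identity then gives $\|v(\zeta)\|\le6\|v\|$.
Hence $\min_iW_i\ge\|v(\zeta)\|^2/36$, which proves the assertion.

If the theorem failed, there would be a subsequence and numbers $h\to\infty$ such that the probability of $\min(\Psi_\star,1)/\min_iW_i>h^2$ stays away from zero.
The choice $t=\min(\Psi_\star,1)/h$ contradicts the assertion.
The remaining statements follow by applying Theorem \ref{thm1} to a solution with $\Psi(g)\le2\Psi_\star$.
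Such a solution exists because $\Psi_\star>0$ for each $d$.
Indeed, $R\to I_d$ as $\gamma\to\infty$, so $\gamma$ is bounded on the solutions of (\ref{fix}), while $\Psi^{1/2}\ge d^{1/2}/(\gamma\|\Gamma^{-1}\|+m^{1/2})$ as in the proof of Lemma \ref{lem3}.\qed

\subsubsection{Proof of Theorem \ref{thm3}}
Write $\hat u_{i_\star}$ as a positive multiple of $r/\|r\|+O_1v_1+O_2v_2$.
Given $y_0$, the squared norm of the class-$a$ part of $v_0$ is distributed as $Q_a\chi^2_{m_a}/m_a$.
Since $Q_a=O_P(\theta^2)$ and $\theta^2\log n=O(1)$, (\ref{expand}) gives
$$\|v_a\|^2\log n=Q_a\log n+o_P(1)=O_P(1).$$
Multiplying $XO_a$ on the right by an orthogonal matrix rotates $v_a$, and changes neither the law of $(y_0,Y)$ nor the eigenvalues of $M$.
Hence $O_av_a/\|v_a\|$, restricted to class $a$, is distributed as a centred and normalized vector of $n_a$ independent standard normal variables.
Its largest and smallest entries are therefore $\pm(2\log n/n_a)^{1/2}\{1+o_P(1)\}$.

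The entries of $r/\|r\|$ are $(\eta_2/n_1)^{1/2}$ on class 1 and $-(\eta_1/n_2)^{1/2}$ on class 2.
So all signs in class 1 are correct exactly when $2\|v_1\|^2\log n\,\{1+o_P(1)\}<\eta_2$.
The same holds for class 2 with $v_2$ and $\eta_1$.
Thus $\mathcal S$ has the form $\{Q+o_P(1)<1\}$, and the result follows.\qed

\subsubsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
For Corollary \ref{cor1}, let $\Phi_a(g)$ be the right side of (\ref{fix}).
Replacing $R$ by $I_d$ in it gives $g_1^0=\eta_1(n_2\Delta-\delta)$ and $g_2^0=\eta_2(n_1\Delta+\delta)$.
Let $N=\|K_0\Lambda\|_F$ and $N^0=\|\Gamma\Lambda\|_F=\{\tr(\Gamma^2)+\nu^T\Gamma\nu\}^{1/2}$.
Under Condition \ref{con2}, we have $m^{1/2}\gamma\asymp\min_a|g_a|$ and $|g_1^0|=O(g_2^0)$.
Hence (\ref{gap}) says that $N^0/\gamma\to0$ at $g=g^0$.

Let $F=\sum_am_aC_a/g_a$.
Then $R^{-1}=I_d-\Gamma^{1/2}F\Gamma^{1/2}$, $K_0-\Gamma=\Gamma FK_0$ and $\|F\|\le m^{1/2}/\gamma$.
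By assumption, $\|\Gamma\|\,\|F\|=O(N^0/\gamma)$.
Since $\Phi_a(g)-g_a^0=b^T\Gamma FK_0b+\tr\{(C_0-C_a)\Gamma FK_0\}$, we obtain
\begin{equation}
|N-N^0|=O\Big(\frac{N^0N}{\gamma}\Big),\qquad|\Phi_a(g)-g_a^0|\le\|F\|N^0N=O\Big(\frac{N^0N}{\gamma^2}\Big)\min_{a'}|g_{a'}|.
\label{close}
\end{equation}
If $g$ is a real solution with $N/\gamma\to0$, then (\ref{close}) gives $N\sim N^0$ and $g_a\sim g_a^0$.
Thus (\ref{gap}) holds and $\|R-I_d\|\to0$, and (\ref{index}) gives the stated $i_\star$.

Conversely, assume (\ref{gap}).
Uniformly on the rectangle $|g_a-g_a^0|\le|g_a^0|/2$, $a=1,2$, we have $N^0/\gamma\to0$, so $R$ exists and $N\sim N^0$.
By (\ref{close}), the continuous map $(\Phi_1,\Phi_2)$ sends the rectangle into itself for large $d$.
Brouwer's theorem gives a solution with $\Psi(g)=(N/\gamma)^2\to0$.

For Corollary \ref{cor2}, let $h_s(x)=\lambda_{2s}/(\lambda_{2s}+x)$ and
$$n'=\frac{\sigma m_1/\eta_1-m_2/\eta_2}{\sigma-1}=n+O(1).$$
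Since $\nu=0$, (\ref{fix}) forces $\eta_2g_1+\eta_1g_2=0$.
So we may write $g=(\sigma-1)n'x\,(-\eta_1,\eta_2)$ with $x\ne0$.
Then $R=(I_d+\Sigma_2/x)^{-1}$, equation (\ref{fix}) becomes $\sum_sh_s(x)=n'$, and $\Psi(g)\asymp\sum_sh_s(x)^2/n$.
If $x<0$, each $h_s(x)$ is negative or greater than one, so $\sum_sh_s(x)^2\ge n'$.
Hence $\Psi(g)\to0$ requires $x>0$.
In that case $R$ is positive definite and $g_1<0<g_2$, so that $i_\star=n_1$.

It remains to replace $n'$ by $n$.
Suppose that $x>0$ satisfies $\sum_sh_s(x)\sim n$ and $\sum_sh_s(x)^2=o(n)$.
We have
$$h_s(x/2)\ge2h_s(x)-2h_s(x)^2\quad\text{and}\quad h_s(2x)\le\{h_s(x)+h_s(x)^2\}/2.$$
So the positive roots of $\sum_sh_s=n$ and of $\sum_sh_s=n'$ both lie in $[x/2,2x]$ for large $d$.
On this interval $h_s\le2h_s(x)$.
Thus $\Psi_\star\to0$ is equivalent to (\ref{benign}), and Theorems \ref{thm1} and \ref{thm2} complete the proof.\qed

\subsubsection{Proof of Theorem \ref{thm4}}
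We begin as in Lemma A.1 of \citet{Yata:2015}.
For $x_j\in\Pi_a$ and $x_{j'}\in\Pi_{a'}$ with $j\ne j'$, the variance of $(x_j-\mu_a)^T(x_{j'}-\mu_{a'})$ is $\tr(\Sigma_a\Sigma_{a'})=o(\phi^2)$.
The inner product of $x_j-\mu_a$ with any column of $E(X)P_n$ has variance $O(\phi\|\Sigma_a\|)=o(\phi^2)$.
Also, $\|x_j-\mu_a\|^2=\tr(\Sigma_a)+o_P(\phi)$.
Hence
$$\plim_{d\to\infty}\frac{(n-1)S_D-\tr(\Sigma_k)P_n}{\phi}=P_nTP_n+A.$$
On the vectors that are supported on class $a$ and sum to zero, the limit acts as multiplication by $t_a$.
Its spectrum on $1_n^\perp$ thus consists of the $\ell_i$s and of each $t_a$ with multiplicity $n_a-1$.
The $\ell_i$s occupy the positions in $\mathcal I$ and are separated from the other eigenvalues.
Therefore $\sum_{i\in\mathcal I}\hat u_i\hat u_i^T$ converges in probability to the orthogonal projection onto $\mathcal C$.
The entries of this projection are $1/n_a-1/n$ within class $a$ and $-1/n$ between classes.
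This proves (i).

The equation $\sum_an_a/(t_a-\ell)=0$ has a root $\ell_i^0$ in each interval $(t_{i+1},t_i)$.
The vector with entries $1/(t_a-\ell_i^0)$ on class $a$ lies in $\mathcal C$ and is an eigenvector of $P_nTP_n$ with eigenvalue $\ell_i^0$.
Let $w_i$ be its normalization.
When $A=O$, we thus have $\ell_i=\ell_i^0$ and $\pi_i=i$.
These eigenvalues are simple, so the corresponding sample eigenvectors converge to $w_i$ up to sign.
As $w_i$ is positive exactly on the first $i$ classes and negative on the others, (iii) follows.

In general, Weyl's inequality gives $\ell_i\ge\ell_i^0>t_{i+1}$, so that $\pi_i\le i$.
The $\pi_i$s are non-decreasing by definition.
Conversely, take any such sequence, put $\ell_0^0=t_1+1$, and let
$$A=\sum_{i=1}^{k-1}(\ell_{\pi_i}^0-\ell_i^0)w_iw_i^T.$$
The coefficients are non-negative.
This $A$ is realized by taking the $i$th row of $E(X)$ to be $\{\phi(\ell^0_{\pi_i}-\ell_i^0)\}^{1/2}w_i^T$ for $i<k$, and the other rows to be zero.
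Then $\ell_i=\ell_{\pi_i}^0$, which yields the given sequence.
Different sequences give different sets $\mathcal I$ because $n_a\ge2$.
Finally, the sequences $(0,\pi_1,...,\pi_{k-1})$ encode the lattice paths from $(0,0)$ to $(k,k)$ that do not rise above the diagonal, and there are $\binom{2k}{k}/(k+1)$ such paths.
This proves (ii).\qed

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2022)]{Abbe:2022}
Abbe, E., Fan, J. and Wang, K. (2022)
An $\ell_p$ theory of PCA and spectral clustering.
\textit{Ann. Statist.}, \textbf{50}, 2359--2385.

\bibitem[Bai and Yao(2012)]{Bai:2012}
Bai, Z. and Yao, J. (2012)
On sample eigenvalues in a generalized spiked population model.
\textit{J. Multiv. Anal.}, \textbf{106}, 167--177.

\bibitem[Bartlett et~al.(2020)]{Bartlett:2020}
Bartlett, P.~L., Long, P.~M., Lugosi, G. and Tsigler, A. (2020)
Benign overfitting in linear regression.
\textit{Proc. Natl. Acad. Sci. USA}, \textbf{117}, 30063--30070.

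\bibitem[Benaych-Georges and Couillet(2016)]{BGC:2016}
Benaych-Georges, F. and Couillet, R. (2016)
Spectral analysis of the Gram matrix of mixture models.
\textit{ESAIM Probab. Stat.}, \textbf{20}, 217--237. Numbering as in arXiv:1510.03463.

\bibitem[Carbery and Wright(2001)]{Carbery:2001}
Carbery, A. and Wright, J. (2001)
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$.
\textit{Math. Res. Lett.}, \textbf{8}, 233--248.

\bibitem[Chang(1983)]{Chang:1983}
Chang, W.-C. (1983)
On using principal components before separating a mixture of two multivariate normal distributions.
\textit{Appl. Statist.}, \textbf{32}, 267--275.

\bibitem[Cheng and Montanari(2024)]{Cheng:2024}
Cheng, C. and Montanari, A. (2024)
Dimension free ridge regression.
\textit{Ann. Statist.}, \textbf{52}, 2879--2912.

\bibitem[Hall et~al.(2005)]{Hall:2005}
Hall, P., Marron, J.~S. and Neeman, A. (2005)
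Geometric representation of high dimension, low sample size data.
\textit{J. R. Statist. Soc. {\rm B}}, \textbf{67}, 427--444.

\bibitem[Huang and Gu(2025)]{Huang:2025}
Huang, C. and Gu, Y. (2025)
Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates.
arXiv:2502.02580.

\bibitem[Jung and Marron(2009)]{Jung:2009}
Jung, S. and Marron, J.~S. (2009)
PCA consistency in high dimension, low sample size context.
\textit{Ann. Statist.}, \textbf{37}, 4104--4130.

\bibitem[Kawamoto et~al.(2023)]{Kawamoto:2023}
Kawamoto, K., Goto, Y. and Tsukuda, K. (2023)
Spectral clustering algorithm for the allometric extension model.
arXiv:2309.06264.

\bibitem[Kim et~al.(2022)]{Kim:2022}
Kim, T., Ahn, J. and Jung, S. (2022)
Optimal test-data piling in HDLSS classification with covariance heterogeneity.
arXiv:2211.15562.

\bibitem[L\"offler et~al.(2021)]{Loffler:2021}
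L\"offler, M., Zhang, A.~Y. and Zhou, H.~H. (2021)
Optimality of spectral clustering in the Gaussian mixture model.
\textit{Ann. Statist.}, \textbf{49}, 2506--2530.

\bibitem[Nadakuditi(2013)]{Nadakuditi:2013}
Nadakuditi, R.~R. (2013)
When are the most informative components for inference also the principal components?
arXiv:1302.1232.

\bibitem[Nakayama et~al.(2021)]{Nakayama:2021}
Nakayama, Y., Yata, K. and Aoshima, M. (2021)
Clustering by principal component analysis with Gaussian kernel in high-dimension, low-sample-size settings.
\textit{J. Multiv. Anal.}, \textbf{185}, 104779.

\bibitem[Ndaoud(2022)]{Ndaoud:2022}
Ndaoud, M. (2022)
Sharp optimal recovery in the two component Gaussian mixture model.
\textit{Ann. Statist.}, \textbf{50}, 2096--2126.

\bibitem[Yata and Aoshima(2015)]{Yata:2015}
Yata, K. and Aoshima, M. (2015)
Principal component analysis based clustering for high-dimension, low-sample-size data.
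arXiv:1503.04525.

\bibitem[Yata and Aoshima(2020)]{Yata:2020}
Yata, K. and Aoshima, M. (2020)
Geometric consistency of principal component scores for high-dimensional mixture models and its application.
\textit{Scand. J. Statist.}, \textbf{47}, 899--921.

\end{thebibliography}
\end{document}
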